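# One Criterion for the Generalization Error of Every Symmetric Learner on a Categorical Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A categorical feature can be scored by the generalization error of a predictor trained on it. We give a single criterion that estimates this error for every *symmetric* learning rule on one feature, meaning every rule that ignores the names of the feature's values. The criterion sees only the training set and the learned hypothesis. It holds out no data and assumes nothing about stability, complexity or the number of values. For $m$ i.i.d. examples and a fixed number $d$ of labels, its error is $\tilde O(m^{-1/(d+2)})$ with probability at least $1-\exp(-m^{d/(d+2)})$. For binary labels the rate is $\tilde O(m^{-1/4})$. No criterion with the same inputs has a better exponent. We also determine the minimax regret of choosing the best of $k$ features under the hardest symmetric rule. For $m^{d/(d+2)}\le k\le e^m$ it is $m^{-1/(d+2)}+\sqrt{\ln k/m}$ up to logarithmic factors, even for methods designed with full knowledge of the rule. Without symmetry the regret can be a constant once $k\ge m$.

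**Keywords:** feature ranking, categorical features, error estimation, empirical Bayes, minimax rates

## 1. Introduction

This paper asks which predictors built from a categorical feature can be evaluated on their own training set. When a feature has many values, the training error says little about its usefulness. Sabato and Shalev-Shwartz (2008) therefore proposed ranking features by the generalization error of a predictor fitted to each one. For the randomized predictor behind the Gini index, they found an estimator whose accuracy does not depend on the number of values. They left open the corresponding problem for the majority vote. They also asked about criteria for other predictors, and about the number of features that can be ranked without overfitting.

The predictors used in practice are more elaborate than these two. Consider predicting fraud from a merchant identifier. One might shrink the merchants' fraud rates by an amount tuned on the data, merge similar merchants, or fit an embedding by stochastic gradient descent. One might then try many such models and keep the one that looks best. The final prediction for a merchant depends on the whole sample, and one example may change it everywhere. What these procedures share is that renaming the merchants makes no difference to them. We call such learning rules symmetric.

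Our main contribution is to show that symmetry alone suffices. We construct one table from the training set and evaluate hypotheses against it as if it were a test set. For every symmetric rule and every distribution with binary labels, the result is within $\tilde O(m^{-1/4})$ of the true error, except with probability $e^{-\sqrt m}$. The rule may even know the distribution up to renaming and be designed to fool the criterion. For a fixed number $d$ of labels the exponent is $1/(d+2)$.

Our second contribution is a set of matching lower bounds. The exponent is optimal among criteria that see only the sample and the hypothesis. When at least $m^{d/(d+2)}$ features are ranked, it remains optimal for the hardest rule even if the criterion is tailored to that rule. Symmetry cannot be dropped. As a by-product, we also obtain an $\tilde O(m^{-1/2})$ estimator for any rule that applies a known, fixed function to each value's counts. This includes the majority vote.

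Classical guarantees for error estimation rest on stability or bounded VC dimension (Devroye et al., 1996; Kearns and Ron, 1999). For the majority vote, leave-one-out has worst-case root mean squared error of order $m^{-1/4}$ (Devroye et al., 1996, Ch. 24). Nachum et al. (2026) prove related limits for cross-validation. Feldman et al. (2026a,b) study the broader problem of estimating the probability of a data-dependent event, through leave-one-out and through sample amplification. Gastpar et al. (2024a) show that in overparameterized settings, no bound depending only on the sample and the hypothesis is tight for all learners. Our result gives a class of learners, unrestricted in stability and complexity, for which such a bound exists.

The closest work concerns competitive estimation on large alphabets. Acharya et al. (2013) estimate the total mass of the values having each count. They also give a classifier within $\tilde O(m^{-1/5})$ of the best one that is invariant to renaming. Han et al. (2025) show that nonparametric maximum likelihood estimates an unlabeled distribution almost as well as the best invariant estimator. Their guarantee concerns expected Kullback–Leibler loss under Poisson sampling, and depends logarithmically on the alphabet size. We use the same kind of estimator, which goes back to Robbins (1956) and Kiefer and Wolfowitz (1956). Our guarantee concerns the realized error of an arbitrary symmetric learner. It holds at a fixed sample size, with exponential confidence, and does not involve the alphabet size.

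Sec. 2 defines the problem. Sec. 3 states the results and Sec. 4 proves them. Sec. 5 discusses what remains open.

## 2. Problem Setting

A feature $X$ takes values in a finite set $V$ of unknown size. The label $Y$ takes values in $\{1,\dots,d\}$, where $d\ge2$ is fixed. The training set $S$ is a sequence of $m\ge3$ independent copies of $(X,Y)$. The letter $C$ denotes positive constants that depend only on $d$ and may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\ln m$.

We write $|\cdot|$ for the $\ell_1$ norm, $e_y$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. For $v\in V$, let $c_v\in\mathbb N^d$ count the examples with value $v$ and each label, and let $\theta_v=\mathbb E[c_v]$. Thus $\sum_v|\theta_v|=m$. A value is *seen* if $c_v\ne0$. For $c\ne0$, let $\Phi(c)$ be the number of values with $c_v=c$.

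A hypothesis $h$ assigns to each value a distribution $h(v)$ over the labels. With $f_h(v)=\mathbf 1-h(v)\in[0,1]^d$, its generalization error is
$$\ell(h)=\frac1m\sum_{v\in V}\langle\theta_v,f_h(v)\rangle .$$
A learning rule maps $S$, and possibly an independent random seed, to a hypothesis $h_S$.

The *pattern* of $S$ is obtained by renaming the seen values $1,2,\dots$ in order of first appearance (Orlitsky et al., 2004). The labels and the order of the examples are kept. A rule is **symmetric** if it uses only the pattern and the seed to choose a prediction for each seen value, and one prediction $h_S(*)$ shared by all unseen values.

A rule is **local** if $h_S(v)=\phi(c_v)$ for a fixed function $\phi$. Local rules are symmetric. All the predictors considered by Sabato and Shalev-Shwartz are local, including the majority vote $h_S^{\rm Bayes}$.

In the ranking problem each example has $k$ features, with an arbitrary joint distribution. A rule $A$ is run separately on each feature, together with the labels, and yields errors $\ell_1,\dots,\ell_k$. A selector $\hat\jmath$ sees the entire sample and names a feature. We define
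$$\mathrm{Reg}(A,m,k)=\inf_{\hat\jmath}\ \sup\ \mathbb E\big[\ell_{\hat\jmath}-\min_j\ell_j\big],$$
where the supremum is over alphabets and distributions. The selector may depend on $A$.

## 3. Main Results

We first define the criterion. Let $\mathrm{poi}_\theta$ be the mass function of independent Poisson variables with mean vector $\theta$. For a finitely supported nonnegative measure $H$ on $\mathbb R_+^d$, put
$$\|H\|=\sum_\theta|\theta|H(\theta),\qquad g_H(c)=\sum_\theta H(\theta)\,\mathrm{poi}_\theta(c),\qquad \psi_H(c)=\sum_\theta H(\theta)(\theta-c)\,\mathrm{poi}_\theta(c).$$
Let $s_H=\psi_H/g_H$, with $0/0=0$. Then $c+s_H(c)$ is the posterior mean of $\theta$ under the prior $H$.

Fix an accuracy parameter $\varepsilon\le1/2$, and let $\bar s_H$ be $s_H$ with each coordinate clipped to $[-1/\varepsilon,1/\varepsilon]$. Let $\Xi$ be the set of integer powers of $1+\varepsilon$ in $[m^{-2},2m]$. The *grid* is $(\Xi\cup\{0\})^d\setminus\{0\}$, and $T$ is its size. Among the measures on the grid with $\|H\|\le3m$, maximize the concave function
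$$\mathcal L(H)=\sum_{c\ne0}\big(\Phi(c)\ln g_H(c)-g_H(c)\big)$$
to within an additive $1$, by a fixed procedure whose input is $\Phi$. Round the weights up to multiples of $1/(mT)$ and call the result $\hat G$. The criterion is
$$\hat\ell(S,h)=\frac1m\sum_{v\text{ seen}}\big\langle c_v+\bar s_{\hat G}(c_v),\,f_h(v)\big\rangle+\frac1m\sum_{y}\Phi(e_y)\,f_h(*)_y, \tag{1}$$
truncated to $[0,1]$. It consists of the training error, an empirical Bayes correction, and the estimate of Good (1953) for the unseen values.

**Theorem 1** *Let $\varepsilon_m=(\ln^{d+1}m/m)^{1/(d+2)}$ and let $\varepsilon\in[\varepsilon_m,1/2]$. For every $V$, every distribution and every symmetric rule,*
$$\Pr\Big[\,|\hat\ell(S,h_S)-\ell(h_S)|>C\varepsilon\sqrt{\ln(1/\varepsilon)}\,\Big]\le e^{-m\varepsilon^2}.$$

The criterion tolerates being optimized against. Suppose an analyst who sees the pattern tries $k$ hypotheses, each chosen in light of the earlier scores. Each one is the output of a symmetric rule, so all $k$ scores are accurate with probability at least $1-ke^{-m\varepsilon^2}$.

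The next theorem shows that neither the exponent nor the symmetry assumption can be improved.

**Theorem 2** *Let $m\ge C$ and $\tau_m=m^{-1/(d+2)}(\ln m)^{-d/(2d+4)}$.*

*(a) For every function $\Psi$ of a sample and a hypothesis, there are a symmetric rule and a distribution for which $|\Psi(S,h_S)-\ell(h_S)|\ge\tau_m/C$ with probability at least $1/3$.*

*(b) There is a symmetric rule $A$ with $\mathrm{Reg}(A,m,k)\ge\tau_m/C$ for all $k\ge m^{d/(d+2)}$.*

*(c) If the rule need not be symmetric, then (a) holds with $1$ in place of $\tau_m$, and so does (b) for $k\ge m$.*

*(d) For the majority vote and $k\ge C$, the regret is at least $\frac18\min\{1,\sqrt{\ln k/m}\}$.*

A known local rule can be evaluated more accurately.

**Theorem 3** *For every local rule and every $\varepsilon\in[\sqrt{\ln m/m},1/2]$, there is an explicit estimator $\tilde\ell$, depending on $\phi$, such that for every $V$ and every distribution,*
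$$\Pr\Big[\,|\tilde\ell-\ell(h_S)|>C\varepsilon\sqrt{\ln(1/\varepsilon)}\,\Big]\le e^{-m\varepsilon^2}.$$

In particular, $\ell(h_S^{\rm Bayes})$ can be estimated to within $C\sqrt{\ln m\,\ln(m/\delta)/m}$ with probability $1-\delta$. This supplies the estimator sought by Sabato and Shalev-Shwartz. The three theorems together give the ranking rates.

**Corollary 4** *Let $m\ge C$ and $m^{d/(d+2)}\le k\le e^m$. Then*
$$\sup_{A\text{ local}}\mathrm{Reg}(A,m,k)=\tilde\Theta\Big(\sqrt{\tfrac{\ln k}{m}}\Big),\qquad \sup_{A\text{ symmetric}}\mathrm{Reg}(A,m,k)=\tilde\Theta\Big(m^{-\frac1{d+2}}+\sqrt{\tfrac{\ln k}{m}}\Big).$$
*The upper bounds hold for all $k\ge2$, and the second is attained by ranking according to Eq. (1). For any sequence $k=k(m)$, the worst regret over symmetric rules tends to zero if and only if $\ln k=o(m)$.*

The results also apply to decision trees, since the leaf reached by an example is a categorical feature. If each of $k$ features has at most $W$ values, there are at most $(ktW)^t$ trees with $t$ multiway splits. Label the leaves by any fixed symmetric rule. By a union bound, with probability $1-1/m$, Eq. (1) with a suitable $\varepsilon$ evaluates all these trees to within $\tilde O\big(m^{-1/(d+2)}+\sqrt{t\ln(ktW)/m}\big)$. The tree can therefore be grown on the same sample, even if it has more leaves than there are examples.

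## 4. Proofs of Main Results

Write $u=m\varepsilon^2$, $\Gamma=\varepsilon^{-2}$ and $\Lambda=\ln(1/\varepsilon)$. Estimates and errors lie in $[0,1]$, so in Thms. 1 and 3 we may assume that $\varepsilon$ is below a small constant depending on $d$. Then $m$ is large and $u\ge\ln m$.

In the *Poisson model*, the vectors $c_v\sim\mathrm{poi}_{\theta_v}$ are independent and the examples are put in uniformly random order. Conditioning on a total of $m$ examples gives the actual model. Hence, for every event $E$,
$$\Pr[E]\le e\sqrt m\ \Pr\nolimits_{\rm Poi}[E]\le e^{u}\Pr\nolimits_{\rm Poi}[E]. \tag{2}$$

We also use a symmetrization inequality. If $|W|\le R$ and $W'$ is an independent copy of $W$, then convexity gives
$$\mathbb E\,e^{\pm\varepsilon(W-\mathbb EW)}\le\mathbb E\cosh(\varepsilon(W-W'))\le\mathbb E\cosh(2\varepsilon R). \tag{3}$$

### 4.1 Proof of Thm. 1

Suppose that the vectors $\theta_v$ were drawn independently from a known prior. They would remain independent given the sample, so the error of any learned hypothesis would concentrate around its posterior mean. We show that for a symmetric rule, every fixed distribution is dominated by such a model at a cost of $e^{Cu}$. The concentration is strong enough to absorb this cost. We then show that $\hat G$ can stand in for the prior.

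We begin with the unseen and the very frequent values, which can be handled directly.

**Lemma 5** *Let $c\sim\mathrm{poi}_\theta$ and $R=|c-\theta|$. Then*

*(i) $\mathbb E\cosh(2\varepsilon R)\le e^{4d^2\varepsilon^2|\theta|}$;*

*(ii) $\mathbb E\big[(\cosh(2\varepsilon R)-1)\,1_{|c|\le\Gamma}\big]\le C\varepsilon^2|\theta|$;*

*(iii) $\mathbb E\exp(\varepsilon R\,1_{|c|>\Gamma})\le e^{C\varepsilon^2|\theta|}$.*

**Proof** By convexity, $\cosh(2\varepsilon R)\le\frac1d\sum_y\cosh(2d\varepsilon(c_y-\theta_y))$. Also $\mathbb Ee^{s(c_y-\theta_y)}\le e^{s^2\theta_y}$ for $|s|\le1$. This proves (i), which implies (ii) when $|\theta|\le8\Gamma$.

If $|\theta|>8\Gamma$, the Chernoff bound gives $\Pr[|c|\le\Gamma]\le e^{-|\theta|/2}$, and $R\le2|\theta|$ on this event. The left side of (ii) is then at most $e^{4\varepsilon|\theta|-|\theta|/2}\le1\le\varepsilon^2|\theta|$.

For (iii), note that
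$$\exp(\varepsilon R\,1_{|c|>\Gamma})\le1+2(\cosh(2\varepsilon R)-1)+2\cdot1_{|c|>\Gamma}.$$
Put $x=4d^2\varepsilon^2|\theta|$. By (i) and Markov's inequality, the expectation is at most $1+3(e^x-1)\le e^{3x}$. ∎

**Lemma 6** *With probability at least $1-e^{-2u}$,*
$$\sum_y\Big|\sum_{v\text{ unseen}}\theta_{v,y}-\Phi(e_y)\Big|+\sum_{v:|c_v|>\Gamma}|\theta_v-c_v|\le C\varepsilon m .$$

**Proof** Work in the Poisson model and fix $y$. The variables $\xi_v=\theta_{v,y}1_{c_v=0}-1_{c_v=e_y}$ are independent and have mean zero. Moreover,
$$\mathbb Ee^{\pm\varepsilon\xi_v}\le1+\varepsilon^2\big(\theta_{v,y}^2e^{-\theta_{v,y}/2}+2\theta_{v,y}\big)\le e^{C\varepsilon^2\theta_{v,y}}.$$
Hence $\mathbb E\exp(\pm\varepsilon\sum_v\xi_v)\le e^{Cu}$. Lemma 5(iii) gives the same exponential moment bound for the sum over frequent values. Apply Markov's inequality and Eq. (2), noting that $u/\varepsilon=\varepsilon m$. ∎

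We now construct the prior. We quantize probabilities, as is done in bounds on the redundancy of patterns (Acharya et al., 2012). The assumption $\varepsilon\ge\varepsilon_m$ enters through the inequality
$$T\ln m\le C(\ln m/\varepsilon)^d\ln m\le Cu. \tag{4}$$

Call $v$ *light* if $|\theta_v|\le1/m$, and for such $v$ set $\theta'_v=\theta_v$. For each of the other values, of which there are at most $m^2$, obtain $\theta'_v$ by rounding every coordinate up to an element of $\Xi$. A coordinate $x$ and its rounding $x'$ satisfy $x'-x\le\varepsilon x+2m^{-2}$ and $(x'-x)^2/x'\le\varepsilon^2x+2m^{-2}$. Therefore
$$\sum_v|\theta'_v-\theta_v|\le\varepsilon m+2d,\qquad\sum_{v\text{ not light}}\sum_y\frac{(\theta'_{v,y}-\theta_{v,y})^2}{\theta'_{v,y}}\le u+2d. \tag{5}$$
Let $G=\sum_v\delta_{\theta'_v}$, so that $\|G\|\le2m$. The *marked pattern* of a sample is its pattern, with the mark $\theta'_v$ attached to each seen value.

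The *ideal model* $\Pr_G$ is defined as follows. For each $\theta$, create a Poisson number of values with mark $\theta$, the mean being $G(\theta)$. Give each an independent count vector with law $\mathrm{poi}_\theta$, and order the examples at random. Extend the learning rule arbitrarily to patterns whose length is not $m$.

By Poisson splitting, the $\Phi(c)$ in this model are independent Poisson variables with means $g_G(c)$. Given the pattern, the marks are independent, and a value with counts $c$ has mark $\theta$ with probability $G(\theta)\mathrm{poi}_\theta(c)/g_G(c)$. In particular, for $z\ge0$,
$$\mathbb E_G\prod_{c\neq0}z(c)^{\Phi(c)}=\exp\sum_{c\neq0}g_G(c)(z(c)-1). \tag{6}$$

**Lemma 7** *For every set $E$ of marked patterns, $\Pr[E]\le e^{Cu}\Pr_G[E]^{1/2}$.*

**Proof** We may assume that all patterns in $E$ have length $m$. Let $\Pr'$ be the Poisson model with means $\theta'_v$. For scalars, $\sum_j\mathrm{poi}_x(j)^2/\mathrm{poi}_{x'}(j)=e^{(x-x')^2/x'}$. So Eq. (2), Eq. (5) and the Cauchy–Schwarz inequality give $\Pr[E]\le e^{Cu}\Pr'[E]^{1/2}$.

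It remains to show that $\Pr'[E]\le e^{Cu}\Pr_G[E]$. We generate the ideal model in two independent parts.

First, for each grid point shared by $n\ge1$ values that are not light, create $\mathrm{Poisson}(n)$ values. Exactly $n$ are created with probability at least $1/(e\sqrt n)\ge1/(em)$. This happens at all such points with probability at least $(em)^{-T}$. In that case this part of the model coincides with the corresponding part of $\Pr'$.

Second, for each light $v$, create $\mathrm{Poisson}(1)$ copies. Let $p=1-e^{-|\theta_v|}\le1/m$. No copy is seen with probability $e^{-p}\ge1-p=\Pr'[c_v=0]$. For $c\neq0$, the probability that exactly one copy is seen and has counts $c$ is $e^{-p}\Pr'[c_v=c]$. At most $m$ values are seen, so the factors $e^{-p}$ that are lost have product at least $1/e$.

Summing over count configurations gives $\Pr'[E]\le e\,(em)^T\Pr_G[E]$. Now use Eq. (4). ∎

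Let $\mathcal C=\{c:1\le|c|\le\Gamma\}$. Fix the seed of the rule and write $f=f_{h_S}$. The two quantities left to control are functions of the marked pattern:
$$Z_1=\sum_{v:c_v\in\mathcal C}\big\langle\theta'_v-c_v-s_G(c_v),f(v)\big\rangle,\qquad Z_2=\sum_{c\in\mathcal C}\Phi(c)\,\big|\bar s_{\hat G}(c)-s_G(c)\big| .$$
Let $\zeta(c)$ be the mean of $\cosh(2\varepsilon|\theta-c|)-1$ under the conditional law of a mark $\theta$ given counts $c$. By Lemma 5(ii),
$$\sum_{c\in\mathcal C}g_G(c)\zeta(c)\le Cu. \tag{7}$$
Below, $t\ge1$ is arbitrary, and $C_t$ denotes constants depending only on $t$ and $d$.

**Lemma 8** $\Pr_G[\,|Z_1|>C_t\varepsilon m\,]\le e^{-tu}$.

**Proof** Condition on the pattern. Since the rule is symmetric, this fixes every $f(v)$. The summands of $Z_1$ are then independent and centered. By Eqs. (3), (6) and (7),
$$\mathbb E_G\,e^{\pm\varepsilon Z_1}\le\mathbb E_G\prod_{c\in\mathcal C}(1+\zeta(c))^{\Phi(c)}\le e^{Cu}.$$
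Markov's inequality completes the proof. ∎

For $Z_2$ we follow the plan that Jiang and Zhang (2009) used for Gaussian means. We first bound a Hellinger distance and then pass to posterior means. Let
$$D(H)^2=\sum_{c\ne0}\big(\sqrt{g_H(c)}-\sqrt{g_G(c)}\big)^2 .$$
Let $\mathcal G$ be the set of grid measures with $\|H\|\le4m$ whose weights are multiples of $1/(mT)$. The final rounding increases $\|H\|$ by at most $2d$, so $\hat G\in\mathcal G$. Each weight is at most $4m^3$, so Eq. (4) gives $|\mathcal G|\le e^{Cu}$.

**Lemma 9** $\Pr_G[\,D(\hat G)^2>C_tu\,]\le e^{-tu}$.

**Proof** We first replace the light part of $G$ by a measure on the grid. Let $g^0$ be the contribution of the light values to $g_G$, and let $\eta=\min\Xi\le2m^{-2}$. Form $G'$ from $G$ by deleting the light values and adding
$$e^d\,\delta_{\mathbf 1}+\sum_y\frac{e^\eta g^0(e_y)}{\eta}\,\delta_{\eta e_y}.$$
The atom at $\eta e_y$ contributes exactly $g^0(e_y)$ to $g_{G'}(e_y)$. For $|c|\ge2$,
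$$g^0(c)\le\frac{\sum_{v\text{ light}}|\theta_v|^2}{\prod_yc_y!}\le\frac1{\prod_yc_y!}=e^d\,\mathrm{poi}_{\mathbf 1}(c).$$
Thus $g_{G'}(c)\ge g_G(c)$ for all $c\neq0$. Furthermore, $\sum_{c\ne0}(g_{G'}-g_G)\le e^d+(e^\eta-1)m\le C$, and $\|G'\|\le3m$. Rounding weights up lowers $\mathcal L$ by at most $1/m$. It follows that
$$\mathcal L(\hat G)\ge\mathcal L(G')-2\ge\mathcal L(G)-C .$$

For a fixed $H$, Eq. (6) gives $\mathbb E_G\,e^{(\mathcal L(H)-\mathcal L(G))/2}=e^{-D(H)^2/2}$. Hence $\Pr_G[\hat G=H]\le Ce^{-D(H)^2/2}$. Sum this over the $H\in\mathcal G$ with $D(H)^2>C_tu$. ∎

The next lemma recovers $\psi_H$ from $g_H$ in a stable way. Its proof is in the appendix.

**Lemma 10** *There are explicit numbers $K(j,i)$, for integers $0\le j\le\Gamma$ and $i\ge0$, that vanish for $i>2\Gamma$ and satisfy $\sum_j|K(j,i)|\le C\sqrt{\Lambda i}$. Moreover, for every $\lambda\ge0$,*
$$\sum_{j\le\Gamma}\Big|(\lambda-j)\,\mathrm{poi}_\lambda(j)-\sum_iK(j,i)\,\mathrm{poi}_\lambda(i)\Big|\le C\varepsilon\lambda .$$

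**Lemma 11** $\Pr_G[\,Z_2>C_t\varepsilon m\sqrt\Lambda\,]\le2e^{-tu}$.

**Proof** Fix $H\in\mathcal G$ with $D^2=D(H)^2\le C_tu$, and fix a label $y$. In this proof $s$, $\bar s$ and $\psi$ denote $y$-th coordinates.

Apply Lemma 10 along coordinate $y$, and sum over the other coordinates and over the atoms of $H$ and $G$. This gives
$$\sum_{c\in\mathcal C}|\psi_H-\psi_G|\le C\sqrt\Lambda\sum_c\sqrt{c_y}\,|g_H-g_G|+C\varepsilon m\le CD\sqrt{\Lambda m}+C\varepsilon m .$$
The last step uses the Cauchy–Schwarz inequality and $\sum_cc_y(g_H+g_G)\le6m$.

Next, write
$$g_G(\bar s_H-s_G)=(g_G-g_H)\bar s_H+g_H(\bar s_H-s_H)+(\psi_H-\psi_G).$$
By Jensen's inequality and the formula for the Poisson variance, $\sum_cg_Hs_H^2\le\|H\|\le4m$. With $b=|\sqrt{g_G}-\sqrt{g_H}|$ we have $|g_G-g_H|\le2b\sqrt{g_H}+b^2$. So the absolute values of the first term sum to at most $4D\sqrt m+D^2/\varepsilon$. Since $|\bar s_H-s_H|\le\varepsilon s_H^2$, those of the second sum to at most $4\varepsilon m$. Setting $\varphi=|\bar s_H-s_G|$, we obtain
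$$\sum_{c\in\mathcal C}g_G\,\varphi\le C_t\varepsilon m\sqrt\Lambda. \tag{8}$$

We claim that $e^{\varepsilon\varphi}-1\le4\varepsilon\varphi+3\zeta$. Put $x=\varepsilon|s_G|$. If $x\le1$, then $\varepsilon\varphi\le2$ and the first term suffices. If $x>1$, then $e^{\varepsilon\varphi}\le e^{1+x}\le3(\cosh2x-1)\le3\zeta$, by Jensen's inequality.

Eqs. (6)–(8) now give
$$\mathbb E_G\exp\Big(\varepsilon\sum_{c\in\mathcal C}\Phi(c)\varphi(c)\Big)\le e^{C_tu\sqrt\Lambda}.$$
Apply Markov's inequality, take a union bound over $y$ and the at most $e^{Cu}$ measures $H$, and use Lemma 9. ∎

**Proof [of Thm. 1]** Choose $t$ so large that $e^{Cu}(3e^{-tu})^{1/2}\le e^{-2u}$, where $C$ is the constant of Lemma 7. By Lemmas 7, 8 and 11, in the actual model $|Z_1|+Z_2\le C\varepsilon m\sqrt\Lambda$ with probability at least $1-e^{-2u}$.

Split $m(\ell(h_S)-\hat\ell)$, before truncation, according to the counts of the values. Those with $c_v\in\mathcal C$ contribute at most $\sum_v|\theta_v-\theta'_v|+|Z_1|+Z_2$ in absolute value, and Eq. (5) bounds the first of these terms. At most $u$ values have $|c_v|>\Gamma$, so their clipped corrections total at most $du/\varepsilon=d\varepsilon m$. The rest of their contribution, and that of the unseen values, is bounded by Lemma 6.

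The total failure probability is at most $2e^{-2u}\le e^{-u}$. Truncation cannot increase the error, and averaging over the seed completes the proof. ∎

### 4.2 Proof of Thm. 2

We hide a codeword in the distribution and arrange that the rule sometimes decodes it while the sample cannot confirm the decoding. Codes have been used for related purposes by Elder (2016), and nearly orthogonal hypotheses by Gastpar et al. (2024b). Here the decoding must in addition be done by a symmetric rule.

Let $n$ be large, with $n\le m/(5d)$, and choose $a_1,\dots,a_n\in[1,2)^d$. Let $V=\{1,\dots,n\}\times\{+1,-1\}$. Define base vectors
$$\theta^0_{(i,+1)}=\lambda a_i,\qquad\theta^0_{(i,-1)}=\lambda(a_i+\mathbf 1),$$
where $\lambda$ makes their total mass $m$. Then $\lambda\ge m/(5dn)\ge1$. For $w\in\{\pm1\}^n$, let $P_w$ be the distribution with
$$\theta_{(i,\sigma)}=\theta^0_{(i,\sigma)}+\sigma w_i\gamma e_1,\qquad\gamma=\tfrac1{20}\sqrt{\lambda/d}.$$
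All the $P_w$ have the same label distribution, and $\Pr[Y=1]\ge3/(5d)$.

Let $h_w$ predict label 1 on the values $(i,w_i)$ and label 2 on the others. Let $h_0$ choose between these two labels uniformly, and let $\ell_0$ be its error, which does not depend on $w$. Summing over the pairs of values shows that under $P_w$,
$$\ell(h_{w'})=\ell_0-\tau\,\frac{\langle w,w'\rangle}{n},\qquad\text{where }\ \tau=\frac{\gamma n}{m}\ge\frac1{45d}\sqrt{\frac nm}. \tag{9}$$
For a uniform $w$ and a fixed $w'$, Hoeffding's inequality gives
$$\Pr[\langle w,w'\rangle>n/2]\le e^{-n/8}. \tag{10}$$

Let $L_w(S)=P_w^m(S)\big/\big(2^{-n}\sum_{w'}P_{w'}^m(S)\big)$. Suppose that $w$ is uniform and $S\sim P_w^m$, and condition on any label sequence. The mutual information between $w$ and $S$ is at most the Kullback–Leibler divergence to the base distribution. Bounding the divergence of each example by its $\chi^2$ divergence gives
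$$\mathbb E[\ln L_w(S)\mid\text{labels}]\le\frac{2n\gamma^2}{\lambda\Pr[Y=1]}\le\frac n{120}. \tag{11}$$

We first prove lower bounds of order $\tau$ for unrestricted rules.

**Lemma 12** *For every $\Psi$ there are a rule and a $w$ such that under $P_w$, $|\Psi(S,h_S)-\ell(h_S)|\ge\tau/4$ with probability at least $2/5$.*

**Proof** Draw $w$ uniformly and $S\sim P_w^m$. In the first experiment, use the constant rule that outputs $h_w$. Its error is $\ell_0-\tau$.

In the second, use the rule that draws $w'$ from the posterior of $w$ given $S$ and outputs $h_{w'}$. By Fano's inequality and Eqs. (10) and (11),
$$\Pr[\langle w,w'\rangle>n/2]\le\frac{n/120+\ln2}{n/8}\le\frac1{10}.$$
So with probability at least $9/10$ this rule has error at least $\ell_0-\tau/2$.

The pair $(S,h_S)$ has the same law in both experiments. Comparing $\Psi$ with $\ell_0-3\tau/4$ shows that its two failure probabilities sum to at least $9/10$. Take the worse experiment and fix $w$ by averaging. ∎

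**Lemma 13** *There are a rule and a prior over distributions of at most $10n$ features, each with marginal of the form $P_w$, such that every selector has $\ell_{\hat\jmath}-\min_j\ell_j\ge\tau/2$ with probability at least $1/30$.*

**Proof** Call the numbers $M=1,2,4,\dots$ up to $e^{n/20}$ *levels*. There are at most $n/10$ of them. Put $J_1=[0,2)$, and $J_M=[M,2M)$ for $M\ge2$. For each level $M$, draw a codebook of $M$ independent uniform words in $\{\pm1\}^n$.

An entry $w$ of level $M$ is a *candidate* for a sample $S$ if $L_w(S)\in J_M$. The rule outputs $h_w$ for the first candidate of the highest level that has one. If there is no candidate it outputs $h_0$.

Each level has its own group of 100 features. Independently, each feature is *planted* with probability $1/100$. A planted feature receives a uniformly chosen entry of its level's codebook. Any other feature receives a fresh uniform word. A feature with word $w$ has joint law $P_w$ with the label, and the features are independent given the label. Call a feature a *hit* if it is planted and the rule selects its own entry.

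*Only hits have small error.* By Eq. (9), a hit has error $\ell_0-\tau$. There are at most $2e^{n/20}$ entries in all. By Eq. (10), except with probability $20n\,e^{n/20-n/8}$, every feature that is not a hit has error at least $\ell_0-\tau/2$.

*A hit exists with probability at least $0.06$.* Condition on the labels. For a uniform $w$ and $S\sim P_w^m$, let $q_M=\Pr[L_w(S)\in J_M]$. A change of measure gives $\Pr[\ln L_w(S)\le-x]\le e^{-x}$, so the negative part of $\ln L_w(S)$ has mean at most 1. By Eq. (11) and Markov's inequality,
$$\sum_Mq_M\ge1-\frac{n/120+1}{n/20}\ge\frac34 .$$
Say that level $M$ *succeeds* if its group has exactly one planted feature, and that feature's entry is a candidate for its sample. These events are independent and have probabilities at least $q_M/e$. So some level succeeds with probability at least $1-e^{-3/(4e)}>0.24$.

Condition further on the lowest successful level, its planted entry, and the sample $S$ of that feature. The other entries at this level and at all higher levels are still independent and uniform. Let $p_M$ be the probability that a uniform $w$ has $L_w(S)\in J_M$. Since $L_w(S)$ averages to 1 over $w$, we have $\sum_{M\ge2}Mp_M\le1$. In particular $p_M\le1/2$ for $M\ge2$. None of these other entries is a candidate with probability at least
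$$\prod_{M\ge2}(1-p_M)^M\ge4^{-\sum_{M\ge2}Mp_M}\ge\tfrac14 .$$
In that case the feature is a hit.

*The selector rarely finds a hit.* Condition on the codebooks and the entire sample. The hidden choices of the different features are then independent. A feature of level $M$ with sample $S$ can be a hit only if the rule selects an entry $w$ of level $M$, and then $L_w(S)<2M$. The posterior odds that the feature was planted with this entry, against its not being planted, are
$$\frac{0.01\,L_w(S)/M}{0.99}\le\frac2{99}.$$
So any selector, even one that knows the codebooks, names a hit with probability at most $2/99$.

For large $n$, these three bounds leave probability at least $1/30$ for a regret of at least $\tau/2$. This holds in particular when the best selector is used for each choice of codebooks. Some fixed choice therefore defeats all selectors. ∎

It remains to remove the rules' dependence on names. We space the base vectors so that the counts reveal them.

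**Lemma 14** *Let $q=\lfloor(m/(2500\,d\ln m))^{1/(d+2)}\rfloor$ and $n=q^d$, and let the $a_i$ be the points of $\{1,1+\frac1q,\dots,2-\frac1q\}^d$. For every rule on $V$ there is a symmetric rule that agrees with it with probability at least $1-m^{-4}$ under every $P_w$.*

**Proof** We have $\lambda\ge500q^2\ln m$. The base vectors are therefore at $\ell_\infty$ distance at least $\lambda/q\ge22\sqrt{\lambda\ln m}$ from one another. Each count is binomial with mean at most $4\lambda$. By Bernstein's inequality, it is within $10\sqrt{\lambda\ln m}$ of its mean except with probability $2m^{-6}$. So with probability at least $1-m^{-4}$, every value is seen and its count vector is nearest to its own base vector.

The symmetric rule assigns each seen value to the nearest base vector. If this is a bijection, it names the values accordingly and runs the given rule. Otherwise it outputs $h_0$. ∎

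**Proof [of Thm. 2]** With the parameters of Lemma 14, $\tau\ge\tau_m/C$ and $10n\le m^{d/(d+2)}$. Parts (a) and (b) follow from Lemmas 12–14. In (b) we take a union bound over the features, and add copies of the first feature until there are $k$. For (c), use Lemmas 12 and 13 with $n=\lfloor m/(5d)\rfloor$, so that $\tau\ge1/C$ and $10n\le m$.

For (d), let $\alpha=\frac14\min\{1,\sqrt{\ln k/m}\}$ and let $Y$ be uniform on $\{1,2\}$. All features take values in $\{1,2\}$. One uniformly chosen feature equals $Y$ with probability $\frac12+\alpha$. The others are independent fair coins, and so have error at least $\frac12$.

By Hoeffding's inequality, the majority vote on the special feature has error $\frac12-\alpha$ except with probability $2e^{-m\alpha^2/2}$. By Fano's inequality, a selector finds that feature with probability at most $(4m\alpha^2+\ln2)/\ln k$. For large $m$ and $k$ these two probabilities sum to at most $1/2$. The regret is thus at least $\alpha/2$. ∎

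### 4.3 Proof of Thm. 3

Let $f(c)=\mathbf 1-\phi(c)$, and let $c^{y\to j}$ be $c$ with its $y$-th coordinate replaced by $j$. Define
$$\beta(c)=\sum_y\sum_{j\le\Gamma}K(j,c_y)\,f(c^{y\to j})_y,\qquad\tilde\ell=\frac1m\sum_{v\text{ seen}}\big(\langle c_v,f(c_v)\rangle+\beta(c_v)\big),$$
and truncate $\tilde\ell$ to $[0,1]$. By Lemma 10, $|\beta(c)|\le C\sqrt{\Lambda\min\{|c|,\Gamma\}}$, and in particular $\beta(0)=0$. With $W_v=\langle\theta_v-c_v,f(c_v)\rangle$, we have, before truncation,
$$m(\ell(h_S)-\tilde\ell)=\sum_{v\in V}\big(W_v-\beta(c_v)\big).$$

In the Poisson model the summands are independent. Lemma 10 gives
$$|\mathbb E[W_v-\beta(c_v)]|\le\sum_y\Big(C\varepsilon\theta_{v,y}+\mathbb E\big[|c_{v,y}-\theta_{v,y}|\,1_{c_{v,y}>\Gamma}\big]\Big)\le C\varepsilon|\theta_v| .$$
The last step uses the Cauchy–Schwarz inequality and $\Pr[c_{v,y}>\Gamma]\le\varepsilon^2\theta_{v,y}$. The total bias is therefore at most $C\varepsilon m$.

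By Eq. (3) and Lemma 5(i), $\mathbb E\exp\big(\pm\varepsilon\sum_v(W_v-\mathbb EW_v)\big)\le e^{Cu}$. For $\rho=\varepsilon/\sqrt\Lambda$ we have $|\rho\beta|\le C$ and $\rho^2\,\mathbb E\beta(c_v)^2\le C\varepsilon^2|\theta_v|$. Hence also $\mathbb E\exp\big(\pm\rho\sum_v(\beta(c_v)-\mathbb E\beta(c_v))\big)\le e^{Cu}$.

By Markov's inequality, the two centered sums are together at most $C\varepsilon m\sqrt\Lambda$ in absolute value, except with probability $e^{-2u}$. Eq. (2) completes the proof. ∎

### 4.4 Proof of Cor. 4

For symmetric rules take $\varepsilon=\max\{\varepsilon_m,\sqrt{\ln(km)/m}\}$ in Thm. 1. For local rules take $\varepsilon=\sqrt{\ln(km)/m}$ in Thm. 3. If $\varepsilon>1/2$, the claimed upper bounds are trivial. Otherwise, all $k$ estimates are accurate with probability at least $1-1/m$. Choosing the smallest estimate then has regret at most $C\varepsilon\sqrt{\ln(1/\varepsilon)}+1/m$, which tends to zero when $\ln k=o(m)$. The lower bounds and the converse follow from Thm. 2(b) and (d). ∎

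## 5. Discussion

On a single categorical feature, ignoring the names of the values is enough to make a learner's error estimable from its training set. The exponent has a simple source. Up to logarithmic factors, $m^{d/(d+2)}$ values can be told apart by their counts alone. On so many values a symmetric rule can behave like an arbitrary one, at a cost of about $\sqrt{m^{d/(d+2)}/m}=m^{-1/(d+2)}$. Thm. 1 shows that larger alphabets do essentially no further harm.

Several questions remain. For binary labels, the upper bound $m^{-1/4}\ln^{5/4}m$ and the lower bound $(m\ln m)^{-1/4}$ differ by logarithmic factors. We have not determined the ranking rate when the criterion knows the rule and there are fewer than $m^{d/(d+2)}$ features. Our results do not cover general rules that combine several features with large alphabets, where one feature can reveal the names of another. Finally, we have not optimized constants or run experiments, so the performance of Eq. (1) at moderate sample sizes is untested.

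## Appendix A. Technical Proofs

The construction below smooths the Good–Turing identity with a low-pass filter. Acharya et al. (2013) smooth this identity by combining neighboring counts, and Chen et al. (2025) apply a sinc kernel to its Gaussian counterpart.

**Proof [of Lemma 10]** Let $r(i)=i\,\mathrm{poi}_\lambda(i)=\lambda\,\mathrm{poi}_\lambda(i-1)$, extended by zero to the negative integers. Then $\sum_ir(i)=\lambda$ and
$$(\lambda-j)\,\mathrm{poi}_\lambda(j)=r(j+1)-r(j).$$
There are at most $2\varepsilon^{-2}$ rows, so it suffices to make the error in each row at most $C\varepsilon^3\lambda$.

For $j\le240\Lambda$, set $K(j,j+1)=j+1$ and $K(j,j)=-j$, with all other entries zero. These rows are exact. They affect only columns $i\le240\Lambda+1$, and contribute at most $2i\le C\sqrt{\Lambda i}$ to the absolute sum of column $i$.

For $j>240\Lambda$, let $\omega=\omega_j=\sqrt{240\Lambda/j}<1$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\kappa(x)=\frac1{2\pi}\int\chi(t)\cos(tx)\,dt$, which is a Schwartz function. Define
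$$p(x)=\omega\,\kappa(\omega x)\,e^{-x^2/(2j)},\qquad a_j(n)=p(n-1)-p(n),\qquad K(j,i)=i\,a_j(i-j)\,1_{|i-j|\le j/2}.$$

We first bound the column sums. Since $1/\sqrt j\le\omega<1$, differentiating $p$ gives
$$|a_j(n)|\le\frac{C\omega_j^2}{1+\omega_j^2n^2}.$$
If $K(j,i)\ne0$, then $2i/3\le j\le2i$. Thus $i\le2\Gamma$, and $\omega_j$ is within a constant factor of $\sqrt{\Lambda/i}$. Summing over $j$ gives at most $Ci\sqrt{\Lambda/i}=C\sqrt{\Lambda i}$.

We now bound the error in row $j$. Suppose first that $\lambda<j/16$. Both $|r(j+1)-r(j)|$ and $|\sum_iK(j,i)\mathrm{poi}_\lambda(i)|$ are at most
$$C\sum_{i\ge j/2}r(i)\le C\lambda\,e^{(e-1)\lambda-j/2+1}\le C\lambda e^{-j/4}\le C\varepsilon^3\lambda .$$

Suppose next that $\lambda\ge j/16$. Let $\chi_\omega$ be the $2\pi$-periodic extension of $\chi(t/\omega)$ from $[-\pi,\pi]$. Its Fourier coefficients are $\omega\kappa(\omega n)$. The Fourier transform of the sequence $(p(n))_{n\in\mathbb Z}$ is therefore
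$$\hat p(t)=\mathbb E\,\chi_\omega\big(t+\xi/\sqrt j\big)\in[0,1],$$
where $\xi$ is standard normal. For $|t|\le\omega$,
$$1-\hat p(t)\le\Pr\big[|\xi|>\sqrt{240\Lambda}\big]\le2\varepsilon^3 .$$
For $\omega\le|t|\le\pi$,
$$|\hat r(t)|=\lambda e^{-\lambda(1-\cos t)}\le\lambda e^{-\lambda t^2/5}\le\lambda e^{-3\Lambda}=\varepsilon^3\lambda .$$
By Fourier inversion, $|r(x)-(p*r)(x)|\le2\varepsilon^3\lambda$ for every integer $x$. Since $p$ is even,
$$\sum_na_j(n)\,r(j+n)=(p*r)(j+1)-(p*r)(j),$$
and this is within $4\varepsilon^3\lambda$ of $r(j+1)-r(j)$. Finally, $|a_j(n)|\le Ce^{-j/8}\le C\varepsilon^3$ for $|n|>j/2$. Dropping these terms changes the sum by at most $C\varepsilon^3\lambda$ and leaves exactly $\sum_iK(j,i)\mathrm{poi}_\lambda(i)$. ∎
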